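# Lower Bounds for Structure-Preserving Projection of Parametric Bilinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that projection with parameter-independent bases, which includes structure-preserving interpolation, can be arbitrarily far from optimal for parametric bilinear systems. For every odd $n\ge3$, we construct a system of order $n$ with four inputs, one output and affine dependence on one parameter. Its subsystem transfer functions are exactly those of a system of order one with the same structure. Yet no Petrov–Galerkin projection of order below $n$ reproduces the first two of them. If $n\ge25$ and the parameter interval is $[e^{-2n},1]$, every projection of order at most $n/22$ has a normalized error above $1/10$ in one of these two functions at some parameter value. A second family, with $O(\log n)$ inputs, gives a similar bound on a fixed interval with condition numbers $O(n)$. The constructions can be given first-order, mechanical or time-delay structure, and they rely on bilinear terms of low rank.

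## 1 Introduction

Bilinear control systems derived from physical models have a particular differential operator and a particular dependence on design parameters. A mechanical system with $m$ inputs and a parameter $\mu$, for instance, reads

$$
\begin{aligned}
M(\mu)\ddot x+D(\mu)\dot x+K(\mu)x&=Bu+\sum_{j=1}^m N_j(\mu)\,x\,u_j,\\
y&=Cx,
\end{aligned}\tag{1}
$$

with $x(t)\in\mathbb R^n$. Structure-preserving model reduction looks for a system of the same form, of order $r\ll n$, with nearly the same input-to-output behavior. The standard tool is projection: one chooses constant bases $V,W\in\mathbb C^{n\times r}$ and replaces $K(\mu)$ by $W^{\mathsf H}K(\mu)V$, and likewise for the other matrices.

Building on [2, 3, 15], Benner, Gugercin and Werner [5] showed how to choose $V$ and $W$ so that the subsystem transfer functions and their parameter sensitivities are interpolated. They treat several parameter points by concatenating local bases, and they leave open how to select the points so as to minimize the error. No selection can do better than the best projection. We therefore ask how the best projection compares with the best reduced model of the same structure.

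Several known results suggest that little is lost. For first-order bilinear systems without parameters, a minimal realization is obtained by projection [6]. This remains true for linear systems with affine, time-varying parameters [13]. For strictly proper single-input single-output linear systems, every strictly proper transfer function of lower degree comes from a projection [8]; see [9] for several inputs and outputs. Closest to our question, Mlinarić and Gugercin [11, Section 5] showed that, under a generic rank condition, every reduced model with the same parameter-separable form as a given linear model is a projection of it.

Less is known in the other direction. Controllability and observability no longer characterize minimality when several commuting variables are present [10]. Schulze, Unger, Beattie and Gugercin [16] exhibit a structured interpolant that is not a projection, which excludes one realization but not other equally good ones. Kolmogorov widths concern the state rather than the output. The output bounds of Rim and Welper [14] apply to general stable offline/online methods, so they do not single out projection. We are not aware of an earlier unbounded separation between projections and general structure-preserving models.

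In this paper, we show that the separation can be as large as possible: order $n$ against order one. The same systems give lower bounds for interpolation and for approximation. All parameter dependencies are of degree one, so no complexity is hidden in scalar coefficient functions. The bounds hold for all real or complex bases. The systems are not generic, because their bilinear terms have low rank. These terms force every accurate projection to solve a small system of equations whose rational solutions all have high degree, although the solutions never appear in the output.

Section 2 fixes the notation and derives these equations. Section 3 treats exact reduction and interpolation, and Section 4 treats approximation. Examples are given in Section 5 and conclusions in Section 6.

## 2 Mathematical preliminaries

Following [5], a structured parametric bilinear system is described by matrix functions $\mathcal C,\mathcal K,\mathcal N_1,\dots,\mathcal N_m,\mathcal B$ of the frequency $s$ and the constant parameter $\mu\in\mathbb M$. Its $k$-th subsystem transfer function $G_k(s_1,\dots,s_k,\mu)$ is the block row of all products

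$$
\mathcal C(s_k)\mathcal K(s_k)^{-1}\mathcal N_{j_{k-1}}(s_{k-1})\mathcal K(s_{k-1})^{-1}\cdots\mathcal N_{j_1}(s_1)\mathcal K(s_1)^{-1}\mathcal B(s_1),
$$

where $1\le j_i\le m$ and the argument $\mu$ is suppressed. These functions determine the Volterra series of the system.

We consider one output, a real interval $\mathbb M$, and

$$
\mathcal K(s,\mu)=\varphi(s)K(\mu),\qquad \mathcal N_j(s,\mu)=N_j(\mu),\qquad \mathcal B=B,\qquad \mathcal C=C.\tag{2}
$$

All matrices are real, and $K$ and $N_j$ are affine in $\mu$. The scalar function $\varphi$ is any entire function with $\varphi(0)=1$, and frequencies are always taken outside its zero set. Three choices, none with a zero in the closed right half-plane, are the following:

- $\varphi(s)=s+1$ gives a first-order system;
- $\varphi(s)=s^2+s+1$ gives (1) with $M=D=K$;
- $\varphi(s)=s+2-e^{-s}$ gives a time-delay system.

Let $e_1\in\mathbb R^m$ be the first unit vector. Our systems will have the transfer functions

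$$
G_1(s_1,\mu)=\frac{e_1^{\mathsf T}}{\varphi(s_1)},\qquad G_k=0\quad(k\ge2).\tag{3}
$$

These are also realized by the system (2) **of order one** with $K=1$, $N_j=0$, $B=e_1^{\mathsf T}$ and $C=1$.

A *projection of order $r$* is the system (2) with the matrices

$$
\widehat K=W^{\mathsf H}KV,\qquad \widehat N_j=W^{\mathsf H}N_jV,\qquad \widehat B=W^{\mathsf H}B,\qquad \widehat C=CV,
$$

where $V,W\in\mathbb C^{n\times r}$ are constant and $\Delta(\mu)=\det\widehat K(\mu)$ is not the zero polynomial. Its transfer functions are denoted by $\widehat G_k$. For a system satisfying (3), we measure the error by

$$
\operatorname{err}(\mu)=\max\left\{\frac{\|G_1-\widehat G_1\|_2}{\|G_1(s_1,\mu)\|_2},\ \frac{\|G_2-\widehat G_2\|_2}{\|G_1(s_1,\mu)\|_2\,\|G_1(s_2,\mu)\|_2}\right\},\tag{4}
$$

with $\operatorname{err}(\mu)=\infty$ if $\Delta(\mu)=0$. By (2), this quantity does not depend on the frequencies. It equals the larger of the two absolute errors at $s_1=s_2=0$.

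The inputs, the output and the bilinear terms will all act through a few ports:

$$
N_j(\mu)=UX_j(\mu)Z^{\mathsf T},\qquad B=Ub\,e_1^{\mathsf T},\qquad C=c^{\mathsf T}Z^{\mathsf T}.\tag{5}
$$

Here $U,Z\in\mathbb R^{n\times\ell}$, $b,c\in\mathbb R^\ell$, and $X_j(\mu)\in\mathbb R^{\ell\times\ell}$ is affine in $\mu$. Rewriting low-rank terms through ports is a familiar device; see, e.g., [4]. We specify $X_j$ by its bilinear form

$$
f_j(\xi,\zeta)=\zeta^{\mathsf T}X_j(\mu)\,\xi,\qquad \xi,\zeta\in\mathbb C^\ell,
$$

and we index the entries of $\xi$ and $\zeta$ from zero.

**Lemma 1 (Port equations).** *Consider a system (2) of the form (5), with $K(\mu)$ invertible on $\mathbb M$.*

*(a) Suppose that $Z^{\mathsf T}K(\mu)^{-1}U=\xi(\mu)\zeta(\mu)^{\mathsf T}$ on $\mathbb M$, where $c^{\mathsf T}\xi=\zeta^{\mathsf T}b=1$ and $f_j(\xi,\zeta)=0$ for all $j$. Then (3) holds.*

*(b) For every projection of order $r$, there are vectors $\xi(\mu),\zeta(\mu)$ such that $\Delta\xi$ and $\Delta\zeta$ are polynomials of degree at most $r-1$, and $c^{\mathsf T}\xi=\zeta^{\mathsf T}b=:g$. They satisfy $\varphi(s_1)\widehat G_1=g\,e_1^{\mathsf T}$, and the entries of $\varphi(s_1)\varphi(s_2)\widehat G_2$ are the numbers $f_j(\xi,\zeta)$ and zeros. In particular, if (3) holds and $\Delta(\mu)\ne0$, then*

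$$
\operatorname{err}(\mu)=\max\Big\{|g-1|,\ \Big(\sum_{j=1}^m|f_j(\xi,\zeta)|^2\Big)^{1/2}\Big\}.
$$

*Proof.* With $H=Z^{\mathsf T}K^{-1}U$, the blocks of $\varphi(s_1)\cdots\varphi(s_k)G_k$ are

$$
c^{\mathsf T}HX_{j_{k-1}}H\cdots X_{j_1}Hb\,e_1^{\mathsf T}.
$$

For $H=\xi\zeta^{\mathsf T}$, this equals $e_1^{\mathsf T}$ if $k=1$ and contains a factor $f_j(\xi,\zeta)$ if $k\ge2$. This proves Part (a).

For a projection, the same formula holds with the same $b,c,X_j$ and with $H$ replaced by $\widehat H=Z^{\mathsf T}V\widehat K^{-1}W^{\mathsf H}U$. Set $\xi=\widehat Hb$ and $\zeta^{\mathsf T}=c^{\mathsf T}\widehat H$. The degree bound follows from Cramer's rule. ∎

## 3 Exact reduction and interpolation

By Lemma 1, we need bilinear equations that have a rational solution, but none of low degree. We obtain them from Jacobi's transformation of elliptic functions, which also underlies Zolotarev's best rational approximations. Relating rational solutions of a twisted elliptic equation to maps between elliptic curves is a classical idea, used for example by Denef [7].

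We recall some standard facts [1]. Let $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ have modulus $\kappa\in(0,1)$ and quarter periods $\Omega,\Omega'$.

- **(E1)** We have $\kappa^2\operatorname{sn}^2=1-\operatorname{dn}^2$, $\kappa^2\operatorname{cn}^2=\operatorname{dn}^2-1+\kappa^2$, and $(\operatorname{dn}')^2=(1-\operatorname{dn}^2)(\operatorname{dn}^2-1+\kappa^2)$.
- **(E2)** Shifts by $2\Omega$ and $2\mathrm i\Omega'$ multiply $(\operatorname{sn},\operatorname{cn},\operatorname{dn})$ by the signs $(-,-,+)$ and $(+,-,-)$, respectively. Modulo these shifts, each function has one simple pole, at $\mathrm i\Omega'$, and one simple zero, at $0$, $\Omega$ and $\Omega+\mathrm i\Omega'$, respectively. Moreover, $\operatorname{dn}^2(z+\mathrm i\Omega')=-\operatorname{cs}^2(z)$, where $\operatorname{cs}=\operatorname{cn}/\operatorname{sn}$ is positive and strictly decreasing on $(0,\Omega)$.
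- **(E3)** Every even meromorphic function with periods $2\Omega$ and $2\mathrm i\Omega'$ is rational in $\operatorname{dn}^2$. The function $\operatorname{dn}$ has order two for the lattice $\Gamma_\kappa=2\Omega\mathbb Z+4\mathrm i\Omega'\mathbb Z$. The pair $(\operatorname{dn},\operatorname{dn}')$ identifies $\mathbb C/\Gamma_\kappa$ with the smooth projective curve defined by the last equation in (E1).
- **(E4)** As $\kappa$ varies, $\Omega'/\Omega$ takes every positive value once. The product formula for the modulus gives $\kappa^2\le16\exp(-\pi\Omega'/\Omega)$. Replacing $\kappa^2$ by $1-\kappa^2$ interchanges $\Omega$ and $\Omega'$.

The degree of a rational function is its number of poles on the Riemann sphere, counted with multiplicity.

**Lemma 2 (Equations without solutions of low degree).** *Let $0<\delta<1$ and $n=2\nu+1\ge3$. There are real polynomials $P_0,\dots,P_3$ of degree at most $\nu$ and a number $\eta\in(0,1)$ with*

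$$
\eta\le16\exp\Big(-\frac{\pi^2n}{\log(16/\delta)}\Big)\tag{6}
$$

*such that the following statements hold.*

*(a) $\mu P_1^2+(1-\mu)P_2^2=P_0^2$ and $(1-\mu)P_2^2+(\mu-\delta)P_3^2=\eta P_0^2$.*

*(b) For every $\beta>0$, the polynomial $P_0(P_0+\beta P_1)$ has $2\nu$ simple negative zeros.*

*(c) If complex rational functions $R(\mu)$ and $S(\mu)$ satisfy*

$$
(1-\mu R^2)(\mu R^2-1+\eta)=(1-\mu)(\mu-\delta)S^2,\tag{7}
$$

*then $\deg R\ge\nu$.*

*Proof.* Let $\kappa^2=1-\delta$. Choose the modulus $\lambda$ whose quarter periods satisfy $\Lambda'/\Lambda=n\Omega'/\Omega$, and set $\eta=\lambda^2$. By (E4), we have $\eta\le16\exp(-\pi n\Omega'/\Omega)$ and $\pi\Omega/\Omega'\le\log(16/\delta)$. This gives (6).

With $\varrho=\Lambda'/\Omega'=n\Lambda/\Omega$, define

$$
R_1=\frac{\operatorname{dn}(\varrho z,\lambda)}{\operatorname{dn}(z,\kappa)},\qquad
R_2=\frac{\lambda\operatorname{sn}(\varrho z,\lambda)}{\kappa\operatorname{sn}(z,\kappa)},\qquad
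R_3=\frac{\lambda\operatorname{cn}(\varrho z,\lambda)}{\kappa\operatorname{cn}(z,\kappa)}.
$$

These functions are even. Since $n$ is odd, they have the periods $2\Omega$ and $2\mathrm i\Omega'$. Hence they are rational in $\mu=\operatorname{dn}^2(z,\kappa)$, with real coefficients because they are real for real $z$.

The zeros of the denominators cancel against zeros of the numerators, and the poles at $\mathrm i\Omega'$, where $\mu=\infty$, cancel as well. The remaining poles are simple and lie at $z=\mathrm i\Omega'\pm2j\Omega/n$ for $j=1,\dots,\nu$. Put $\gamma_i=\operatorname{cs}^2(i\Omega/n,\kappa)$, so that $\gamma_1>\dots>\gamma_{2\nu}>0$. Then

$$
R_i=\frac{P_i}{P_0},\qquad P_0=\prod_{j=1}^\nu(\mu+\gamma_{2j}),\qquad \deg P_i\le\nu .
$$

Part (a) now follows from (E1), applied to both moduli.

By (E2), the zeros of $P_1$ are $-\gamma_{2j-1}$ for $j=1,\dots,\nu$. Its leading coefficient is positive, since $R_1>0$ on $[\delta,1]$. Thus $P_0+\beta P_1$ has the sign $(-1)^{\nu-j+1}$ at $-\gamma_{2j-1}$ and the sign $(-1)^{\nu-j}$ at $-\gamma_{2j}$. It therefore has a zero strictly between these two points for each $j$, which proves Part (b).

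For Part (c), note that $R\neq0$, because $(1-\mu)(\mu-\delta)$ is not a square. Hence $Y(\tau)=\tau R(\tau^2)$ is odd and nonconstant, and $\deg Y\le2\deg R+1$. Define

$$
F(z)=Y(\operatorname{dn}(z,\kappa)),\qquad \widetilde F(z)=S(\operatorname{dn}^2(z,\kappa))\operatorname{dn}'(z,\kappa).
$$

By (7) and (E1), we have $\widetilde F^2=(1-F^2)(F^2-1+\lambda^2)$. By (E3), the pair $(F,\widetilde F)$ therefore defines a holomorphic map $\mathbb C/\Gamma_\kappa\to\mathbb C/\Gamma_\lambda$. Every holomorphic map between complex tori is induced by an affine map, say $z\mapsto az+a_0$.

The shift $z\mapsto z+2\mathrm i\Omega'$ changes the signs of both $F$ and $\widetilde F$. On $\mathbb C/\Gamma_\lambda$, this sign change is the translation by $2\mathrm i\Lambda'$. Consequently,

$$
2\mathrm i\Omega'a\in2\mathrm i\Lambda'+\Gamma_\lambda,\qquad\text{and so}\qquad |a|\ge\Lambda'/\Omega'.
$$

The degree of the map between the tori is $|a|^2$ times the ratio of their areas. Counting the poles of $F(z)=\operatorname{dn}(az+a_0,\lambda)$ in two ways gives

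$$
2\deg Y=2|a|^2\frac{\Omega\Omega'}{\Lambda\Lambda'}\ge2\,\frac{\Lambda'\Omega}{\Lambda\Omega'}=2n .
$$

Hence $\deg R\ge\nu$. ∎

**Theorem 1 (Irreducibility under projection).** *Let $n\ge3$ be odd, $0<\delta<1$ and $\mathbb M=[\delta,1]$. There is a system (2) of order $n$ with four inputs, and with $K(\mu)$ diagonal and positive definite on $\mathbb M$, that has the following properties.*

*(a) Its transfer functions are given by (3). Thus it has an exact structure-preserving reduced model of order one.*

*(b) Every projection with $\widehat G_1=G_1$ and $\widehat G_2=G_2$ on $\mathbb M$ has order $r\ge n$.*

*(c) If a projection interpolates $G_1$ and $G_2$ at $q$ distinct parameter points, at any frequencies, then $r\ge\min\{n,(q+1)/2\}$. If it also interpolates $\partial_\mu G_1$ and $\partial_\mu G_2$ there, then $r\ge\min\{n,q+1\}$.*

*Proof.* Take $\eta$ and $P=(P_0,P_1,P_2,P_3)^{\mathsf T}$ from Lemma 2. Fix $0<\beta\le\sqrt\delta$, and let $Q=P_0+\beta P_1$. In (5), choose $\ell=4$, $b=(1,\beta,0,0)^{\mathsf T}$, $c=(1,0,0,0)^{\mathsf T}$ and

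$$
\begin{aligned}
f_1&=\xi_1\zeta_0-\xi_0\zeta_1,&\qquad f_2&=\xi_0\zeta_0-\mu\,\xi_1\zeta_1-(1-\mu)\xi_2\zeta_2,\\
f_3&=\xi_3\zeta_2-\xi_2\zeta_3,& f_4&=(1-\mu)\xi_2\zeta_2+(\mu-\delta)\xi_3\zeta_3-\eta\,\xi_0\zeta_0.
\end{aligned}\tag{8}
$$

By Lemma 2(b), there is a partial fraction expansion

$$
\frac{PP^{\mathsf T}}{P_0Q}=H_0+\sum_{i=1}^{n-1}\frac{H_i}{\mu+\alpha_i},\qquad\alpha_i>0.
$$

Each $H_i$ is real and has rank at most one, since it is a multiple of $PP^{\mathsf T}$ at a point or of its coefficient of $\mu^{2\nu}$. Write $H_i=z_iu_i^{\mathsf T}$, let $Z$ and $U$ have the rows $z_i^{\mathsf T}$ and $u_i^{\mathsf T}$, and set

$$
K(\mu)=\operatorname{diag}(1,\ \mu+\alpha_1,\ \dots,\ \mu+\alpha_{n-1}).
$$

Then $Z^{\mathsf T}K^{-1}U=\xi\zeta^{\mathsf T}$ with $\xi=P/P_0$ and $\zeta=P/Q$. We have $c^{\mathsf T}\xi=\zeta^{\mathsf T}b=1$. The forms $f_1,f_3$ vanish because $\xi$ and $\zeta$ are parallel, and $f_2,f_4$ vanish by Lemma 2(a). Part (a) follows from Lemma 1(a).

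For Part (b), let $\xi,\zeta$ now be the vectors that Lemma 1(b) assigns to the projection. As rational functions, they satisfy

$$
\xi_0=1,\qquad \zeta_0+\beta\zeta_1=1,\qquad f_1=f_2=f_3=f_4=0.
$$

Put $R=\xi_1$. From $f_1=0$ we get $\zeta_1=R\zeta_0$, and hence $\zeta_0=1/(1+\beta R)$. From $f_2=f_4=0$ we get

$$
(1-\mu)\xi_2\zeta_2=\zeta_0(1-\mu R^2),\qquad(\mu-\delta)\xi_3\zeta_3=\zeta_0(\mu R^2-1+\eta).
$$

Multiplying these identities and using $f_3=0$ gives (7) with $S=\xi_3\zeta_2/\zeta_0$. Therefore $\deg R\ge\nu$.

The functions $\xi_1=R$ and $\zeta_0=1/(1+\beta R)$ have equal degrees and no common pole on the Riemann sphere. Thus $\deg(\xi_1+\zeta_0)\ge2\nu$. On the other hand,

$$
\xi_1+\zeta_0=\frac{\Delta\xi_1+\Delta\zeta_0}{\Delta\xi_0}
$$

is a quotient of polynomials of degree at most $r-1$. Hence $r\ge2\nu+1=n$.

For Part (c), observe that $\Delta(g-1)$ and $\Delta^2f_j(\xi,\zeta)$ are polynomials of degree at most $2r-1$. The interpolation conditions give each of them $q$ zeros, or $2q$ zeros counted with multiplicity if the derivatives are matched. If this number is at least $2r$, all these polynomials vanish and Part (b) applies. Otherwise $q\le2r-1$, or $2q\le2r-1$, respectively. ∎

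**Remark 1.** For the points $\mu^{(1)},\dots,\mu^{(q)}$, let $V=W$ be a basis for the columns of all matrices $K(\mu^{(i)})^{-1}[U,\,Z]$. This space has dimension at most $8q$ and contains the subspaces required in [5, Theorem 3(a) and Remark 2]. Since $\widehat K$ is positive definite, that theorem applies, and the projection satisfies all conditions in Part (c). For $q<n$, concatenating local bases is thus optimal up to a factor $8$ among all projections of this system. A model of order one nevertheless satisfies the same conditions for every $q$.

## 4 Bounding the approximation error

Theorem 1 leaves open whether a small projection could be almost exact. To exclude this, we use an inequality that goes back to Newman [12]. Every nonzero complex polynomial $F$ satisfies

$$
\int_0^\infty\left|\log\left|\frac{F(\tau)}{F(-\tau)}\right|\right|\frac{\mathrm d\tau}{\tau}\le\frac{\pi^2}{2}\deg F.\tag{9}
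$$

Indeed, it suffices to consider a factor $\tau-w$ with $w\ne0$. For such a factor, the absolute logarithm is at most $\log\big((\tau+|w|)/|\tau-|w||\big)$. The integral of this function against $\mathrm d\tau/\tau$ is $4\sum_{j\ge0}(2j+1)^{-2}=\pi^2/2$.

The next theorem bounds the size, on a logarithmic scale, of the parameter set on which a projection is accurate.

**Theorem 2 (Error bound for all projections).** *Consider the system constructed for Theorem 1, with $\eta$ as in Lemma 2. For a projection of order $r$, let $\mathbb M_\varepsilon=\{\mu\in\mathbb M:\operatorname{err}(\mu)\le\varepsilon\}$.*

*(a) If $0<\varepsilon<1$ and $\theta:=\eta+2\varepsilon/(1-\varepsilon)^2<1$, then*

$$
\int_{\mathbb M_\varepsilon}\frac{\mathrm d\mu}{\mu}\le\frac{2\pi^2(2r-1)}{\log(1/\theta)}.
$$

*(b) If $n\ge25$, $\delta=e^{-2n}$ and $r\le n/22$, then $\operatorname{err}(\mu)>1/10$ for some $\mu\in\mathbb M$.*

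*Proof.* Let $\xi,\zeta$ be as in Lemma 1(b). For $\delta<\mu<1$ with $\Delta(\mu)\ne0$, define four pairs of numbers:

$$
\begin{aligned}
a_\pm&=\xi_0\pm\sqrt\mu\,\xi_1,&\qquad p_\pm&=\sqrt{1-\mu}\,\xi_2\pm\mathrm i\sqrt{\mu-\delta}\,\xi_3,\\
\tilde a_\pm&=\zeta_0\pm\sqrt\mu\,\zeta_1,&\tilde p_\pm&=\sqrt{1-\mu}\,\zeta_2\pm\mathrm i\sqrt{\mu-\delta}\,\zeta_3.
\end{aligned}
$$

For a pair $a$, write $\|a\|=\max|a_\pm|$ and $\rho(a)=\min|a_\pm|/\|a\|$, with $\rho(a)=1$ if both entries vanish. Set

$$
T_1=\|a\|\,\|\tilde a\|,\qquad T_2=\|p\|\,\|\tilde p\|,\qquad \rho_1=\sqrt{\rho(a)\rho(\tilde a)},\qquad\rho_2=\sqrt{\rho(p)\rho(\tilde p)}.
$$

We first show that $\rho_1\rho_2\le\theta$ on $\mathbb M_\varepsilon$. Expanding the products and using (8), we find

$$
\begin{aligned}
a_\pm\tilde a_\mp&=(1-\mu)\xi_2\zeta_2+f_2\pm\sqrt\mu\,f_1,\\
p_\pm\tilde p_\mp&=\eta\,\xi_0\zeta_0+f_4\pm\mathrm i\sqrt{(1-\mu)(\mu-\delta)}\,f_3.
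\end{aligned}\tag{10}
$$

We have $|(1-\mu)\xi_2\zeta_2|\le T_2$ and $|\xi_0\zeta_0|\le T_1$. Taking the geometric mean of the moduli over the two signs in each line of (10) gives

$$
\rho_1T_1\le T_2+|f_1|+|f_2|,\qquad \rho_2T_2\le\eta T_1+|f_3|+|f_4|.
$$

On $\mathbb M_\varepsilon$, we have $\sum_j|f_j|\le2\varepsilon$. Since $\rho_2\le1$, it follows that

$$
\rho_1\rho_2T_1\le\eta T_1+2\varepsilon.
$$

The number $g=\xi_0$ is a convex combination of $a_+$ and $a_-$. Because $\beta\le\sqrt\mu$, the same number $g=\zeta_0+\beta\zeta_1$ is also a convex combination of $\tilde a_+$ and $\tilde a_-$. Thus $T_1\ge|g|^2\ge(1-\varepsilon)^2$, and $\rho_1\rho_2\le\theta$ follows.

Next, we show that $\rho_1\rho_2$ cannot be small on a large set. With $\tau=\sqrt\mu$, we have $\Delta a_\pm=F(\pm\tau)$ for a polynomial $F$ of degree at most $2r-1$. If $F=0$, then $\rho(a)=1$. Otherwise, (9) applies with $\mathrm d\mu/\mu=2\,\mathrm d\tau/\tau$. In both cases,

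$$
\int_\delta^1\log\frac1{\rho(a)}\,\frac{\mathrm d\mu}{\mu}\le(2r-1)\pi^2.\tag{11}
$$

The same bound holds for $\tilde a$.

For $p$, substitute $\tau^2=(\mu-\delta)/(1-\mu)$, that is, $\mu=(\delta+\tau^2)/(1+\tau^2)$. Then

$$
\frac{(1+\tau^2)^{r-1}\Delta\,p_\pm}{\sqrt{1-\mu}}=F(\pm\tau)
$$

for another polynomial $F$ of degree at most $2r-1$, and

$$
2\,\frac{\mathrm d\tau}{\tau}=\Big(\frac1{\mu-\delta}+\frac1{1-\mu}\Big)\mathrm d\mu\ge\frac{\mathrm d\mu}{\mu}.
$$

Hence (11) also holds for $p$ and, in the same way, for $\tilde p$. Adding the four bounds and dividing by two yields

$$
\int_\delta^1\log\frac1{\rho_1\rho_2}\,\frac{\mathrm d\mu}{\mu}\le2\pi^2(2r-1).
$$

The logarithm is nonnegative, and it is at least $\log(1/\theta)$ on $\mathbb M_\varepsilon$. This proves Part (a).

In Part (b), the bound (6) gives $\eta<0.15$. For $\varepsilon=1/10$, we therefore have $\theta<0.4$. By Part (a), the logarithmic measure of $\mathbb M_\varepsilon$ is less than $44r\le2n$, whereas that of $\mathbb M$ equals $2n$. ∎

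**Remark 2.** Since $G_2=0$, the second error in (4) scales with the $N_j$. The bound is not caused by a large scaling. The proof uses $f_1$ and $f_3$ only with the weights shown in (10). With these weights, every term in (8) has modulus at most one at the exact solution.

Theorem 2(b) uses an exponentially wide parameter range. Our second construction avoids this at the price of logarithmically many inputs and a nonsymmetric $K$. It uses the familiar fact that repeated squaring produces high degrees from few equations, and it replaces (9) by a winding argument.

**Theorem 3 (Error bound with moderate conditioning).** *Let $L\ge1$, $n=2^{L+2}+1$, $m=6L+4$ and $\mathbb M=[-1,1]$. There is a system (2) of order $n$ with $m$ inputs that has the following properties.*

*(a) Its transfer functions are given by (3), and on $\mathbb M$,*

$$
\|K\|_2\le3,\qquad\|K^{-1}\|_2\le n,\qquad\|N_j\|_2\le4,\qquad\|B\|_2=\|C\|_2=1.
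$$

*(b) Every projection of order $r\le n/11$ has $\operatorname{err}(\mu)>1/20$ for some $\mu\in\mathbb M$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and complex multiplications with real $2\times2$ blocks. Let $h=2^L$ and

$$
t=\frac{1+\mathrm i\mu}{1-\mathrm i\mu}=e^{2\mathrm i\arctan\mu}.
$$

Let $K_*\in\mathbb R^{2h\times2h}$ be block lower bidiagonal, with diagonal blocks $1-\mathrm i\mu$ and subdiagonal blocks $-(1+\mathrm i\mu)$. Let $k_*=(1,\mu,0,\dots,0)^{\mathsf T}\in\mathbb R^{2h}$. The blocks of $K_*^{-1}k_*$ are then $t,t^2,\dots,t^h$. Let $S_*$ be the matrix that selects the blocks with indices $1,2,4,\dots,2^L$, and set

$$
K=\begin{bmatrix}K_*^{\mathsf T}&0&0\\-k_*^{\mathsf T}&1&0\\0&-k_*&K_*\end{bmatrix},\qquad
U=\begin{bmatrix}0&S_*^{\mathsf T}\\1&0\\0&0\end{bmatrix},\qquad
Z=\begin{bmatrix}0&0\\1&0\\0&S_*^{\mathsf T}\end{bmatrix}.
$$

Block forward substitution gives

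$$
Z^{\mathsf T}K^{-1}U=\xi_*\xi_*^{\mathsf T},\qquad \xi_*=\begin{bmatrix}1\\S_*K_*^{-1}k_*\end{bmatrix}\in\mathbb R^{2L+3}.
$$

Choose $b=c=(1,0,\dots,0)^{\mathsf T}$. For $\xi,\zeta\in\mathbb C^{2L+3}$, write $a_j=\xi_{2j+1}+\mathrm i\xi_{2j+2}$ and $\tilde a_j=\zeta_{2j+1}-\mathrm i\zeta_{2j+2}$. Consider the $3L+2$ bilinear forms

$$
\begin{aligned}
&(1-\mathrm i\mu)a_0\zeta_0-(1+\mathrm i\mu)\xi_0\zeta_0,\\
&a_j\tilde a_j-\xi_0\zeta_0&&(0\le j\le L),\\
&a_{j+1}\tilde a_j-a_j\zeta_0,\qquad a_j\tilde a_{j+1}-\xi_0\tilde a_j&&(0\le j<L).
\end{aligned}\tag{12}
$$

Let $X_1,\dots,X_m$ be the real and imaginary parts of their coefficient matrices. For $\xi=\zeta=\xi_*$, we have $a_j=t^{2^j}$ and $\tilde a_j=t^{-2^j}$, so all forms (12) vanish. Since $\xi_*$ is real, all $f_j$ vanish too. Lemma 1(a) gives (3).

The matrix $K$ is the sum of two matrices, each having at most one nonzero block in every block row and column. These blocks have norm at most $\sqrt2$. The inverse has $2h+1$ block rows and columns, and all its blocks have norm at most one. The matrices $U,Z$ have orthonormal columns, and the coefficient matrices in (12) have norm at most $2+\sqrt2$. This proves Part (a).

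For Part (b), suppose that $\operatorname{err}\le\varepsilon=1/20$ on $\mathbb M$. The vectors of Lemma 1(b) satisfy $\xi_0=\zeta_0=g$ with $|g|\ge1-\varepsilon$. Divide both vectors by $g$. Their entries are then continuous on $\mathbb M$ and are quotients of polynomials of degree at most $r-1$. Moreover, $\xi_0=\zeta_0=1$, and each form in (12) has modulus at most

$$
\varepsilon'=\frac{\sqrt2\,\varepsilon}{(1-\varepsilon)^2}<0.079,\qquad\text{where}\qquad\frac{\varepsilon'}{\sqrt{1-\varepsilon'}}<\sin\frac1{12}.
$$

Call a number *near one* if its distance from $1$ is less than $\sin(1/12)$. Such a number is nonzero, and its principal argument has modulus less than $1/12$.

The numbers $a_0/t$ and $a_j\tilde a_j$ are near one. In particular, $a_j\neq0$ on $\mathbb M$, and at each $\mu$ one of $|a_j|$, $|\tilde a_j|$ is at least $\sqrt{1-\varepsilon'}$. For $j<L$, it follows that $a_{j+1}\tilde a_j/a_j$ or $a_j\tilde a_{j+1}/\tilde a_j$ is near one. Since

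$$
\frac{a_{j+1}}{a_j^2}=\frac{a_{j+1}\tilde a_j/a_j}{a_j\tilde a_j}=\frac{a_{j+1}\tilde a_{j+1}}{(a_j\tilde a_{j+1}/\tilde a_j)(a_j\tilde a_j)},
$$

the principal argument of $a_{j+1}/a_j^2$ has modulus less than $1/4$ throughout $\mathbb M$.

Let $\psi_j$ be the increment of a continuous argument of $a_j$ along $\mathbb M$. The argument of $t$ increases by $\pi$. Thus $\psi_0\ge\pi-1/6$ and $\psi_{j+1}\ge2\psi_j-1/2$, which gives

$$
\psi_L\ge2^L(\pi-2/3).
$$

On the other hand, each linear factor in the numerator or denominator of $a_L$ changes the argument by less than $\pi$. Hence $\psi_L\le2\pi(r-1)$. Together, the two bounds give $r\ge1+0.39\cdot2^L>n/11$. ∎

**Remark 3.** The lower bounds also extend to bases $V(\mu),W(\mu)$ that are polynomials of degree at most $d$. In that case, $\deg\Delta\le(2d+1)r$, and $\Delta\widehat H$ has degree at most $(2d+1)r-1$. The proofs use the order only through these two bounds. Theorems 1–3 therefore hold with $r$ replaced by $(2d+1)r$.

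## 5 Examples

### 5.1 A mechanical system of order three

For $n=3$ and $\delta=3/128$, Legendre's modular equation

$$
(\kappa^2\lambda^2)^{1/4}+\big((1-\kappa^2)(1-\lambda^2)\big)^{1/4}=1,\qquad\lambda<\kappa,
$$

gives $\eta=5/32$. The identities in Lemma 2(a) can be checked directly for

$$
P_0=\mu+\tfrac1{24},\quad P_1=\tfrac23\big(\mu+\tfrac9{16}\big),\quad P_2=\tfrac23\big(\mu-\tfrac1{16}\big),\quad P_3=\tfrac23\big(\mu-\tfrac38\big).
$$

With $\beta=1/8$, the construction yields

$$
K(\mu)=\operatorname{diag}\big(1,\ \mu+\tfrac1{24},\ \mu+\tfrac{17}{208}\big),\qquad
Z=\begin{bmatrix}3&2&2&2\\0&5&-1&-4\\-5&40&-12&-38\end{bmatrix},
$$

and $U=\operatorname{diag}(\tfrac4{39},\tfrac19,-\tfrac1{676})\,Z$. In particular, $B=(\tfrac13,\tfrac5{72},0)^{\mathsf T}e_1^{\mathsf T}$ and $C=(3,0,-5)$.

Take (1) with $M=D=K$ and with the $N_j$ given by (5) and (8). For zero initial data, its output solves

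$$
\ddot y+\dot y+y=u_1
$$

for every $\mu\in[3/128,1]$, whatever the other three inputs are. By Theorem 1, no projection onto one or two degrees of freedom has this property.

### 5.2 Other system classes

The matrices from Theorem 1 give examples in three further classes.

*Time-delay systems with one input.* Set $\mathcal B=Ub$ and $\mathcal N(s,\mu)=\sum_{j=1}^4e^{-js}N_j(\mu)$. As in Lemma 1, we have $G_1=1/\varphi$ and $G_k=0$ for $k\ge2$. Every projection satisfies

$$
\varphi(s_1)\varphi(s_2)\widehat G_2=\sum_{j=1}^4e^{-js_1}f_j(\xi,\zeta).
$$

By Parseval's identity, the supremum of the modulus over imaginary $s_1$ is at least $(\sum_j|f_j|^2)^{1/2}$. Theorem 1(b) and Theorem 2 thus hold for this single-input system, with (4) replaced by its supremum over imaginary frequencies.

*Linear systems with five parameters.* Set $\mathcal B=Ub$, remove the bilinear terms, and let

$$
\mathcal K(s,\mu,\omega)=\varphi(s)K(\mu)-\sum_{j=1}^4\omega_jN_j(\mu),\qquad\omega\in[-1,1]^4.
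$$

Since $HX_jH=0$, the Neumann series in $\omega$ terminates, and the transfer function is $1/\varphi(s)$ for all parameters. For a projection that is well defined at $\omega=0$, the value and the $\omega$-derivatives there are $g/\varphi$ and $f_j/\varphi^2$. Every exact projection therefore has order $n$. Thus the conclusion of [11, Section 5] can fail by an arbitrarily large margin when its rank condition is dropped.

*Constant mass matrix.* Replace $\varphi(s)K(\mu)$ by $\epsilon sI+K(\mu)$ with $\epsilon>0$. Nothing changes at zero frequency, so Theorem 2 still bounds the errors there. As $\epsilon\to0$, the differences between $G_1,G_2$ and the functions (3) with $\varphi(s)=1+\epsilon s$ tend to zero, uniformly on $\mathbb M$ and on every bounded frequency band. In this variant, the model of order one is arbitrarily accurate on the band, but we do not claim that it is exact.

## 6 Conclusions

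We have constructed parametric bilinear systems of arbitrarily large order that behave exactly like a system of order one but admit no exact reduction by projection. For suitable parameter ranges or numbers of inputs, even a fixed accuracy requires a projection whose order is a constant fraction of the original one. Consequently, no choice of interpolation points makes the framework of [5] near-optimal among structure-preserving models for all systems, and no other choice of constant bases does so either.

The examples depend on bilinear terms of low rank and on exact cancellations, so they do not predict the performance of projection on typical systems. It remains open whether an unbounded gap for exact reduction occurs for first-order systems with a constant mass matrix, or for first-order systems with one parameter and fewer than four inputs.

## References

[1] N. I. Akhiezer. *Elements of the Theory of Elliptic Functions*. American Mathematical Society, Providence, RI, 1990.

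[2] U. Baur, C. A. Beattie, P. Benner, and S. Gugercin. Interpolatory projection methods for parameterized model reduction. *SIAM J. Sci. Comput.*, 33(5):2489–2518, 2011.

[3] C. A. Beattie and S. Gugercin. Interpolatory projection methods for structure-preserving model reduction. *Syst. Control Lett.*, 58(3):225–232, 2009.

[4] C. A. Beattie, S. Gugercin, and Z. Tomljanović. Sampling-free model reduction of systems with low-rank parameterization. *Adv. Comput. Math.*, 46:83, 2020.

[5] P. Benner, S. Gugercin, and S. W. R. Werner. Structure-preserving interpolation for model reduction of parametric bilinear systems. arXiv:2007.11269, 2020.

[6] P. D'Alessandro, A. Isidori, and A. Ruberti. Realization and structure theory of bilinear dynamical systems. *SIAM J. Control*, 12(3):517–535, 1974.

[7] J. Denef. The Diophantine problem for polynomial rings and fields of rational functions. *Trans. Amer. Math. Soc.*, 242:391–399, 1978.

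[8] K. Gallivan, A. Vandendorpe, and P. Van Dooren. Model reduction via truncation: an interpolation point of view. *Linear Algebra Appl.*, 375:115–134, 2003.

[9] Y. Genin and A. Vandendorpe. On the embedding of state space realizations. *Math. Control Signals Systems*, 19(2):123–149, 2007.

[10] S.-Y. Kung, B. C. Lévy, M. Morf, and T. Kailath. New results in 2-D systems theory, Part II: 2-D state-space models—realization and the notions of controllability, observability, and minimality. *Proc. IEEE*, 65(6):945–961, 1977.

[11] P. Mlinarić and S. Gugercin. $\mathcal L_2$-optimal reduced-order modeling using parameter-separable forms. arXiv:2206.02929, 2022.

[12] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11:11–14, 1964.

[13] M. Petreczky, R. Tóth, and G. Mercère. Realization theory for LPV state-space representations with affine dependence. arXiv:1601.02777, 2016.

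[14] D. Rim and G. Welper. Performance bounds for reduced order models with application to parametric transport. arXiv:2310.14391, 2023.

[15] A. C. Rodriguez, S. Gugercin, and J. Borggaard. Interpolatory model reduction of parameterized bilinear dynamical systems. *Adv. Comput. Math.*, 44(6):1887–1916, 2018.

[16] P. Schulze, B. Unger, C. Beattie, and S. Gugercin. Data-driven structured realization. arXiv:1611.02072, 2016.
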